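# On the domains of maximal monotone diagonal subdifferential operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a closed convex subset of a Banach space $X$, and let $f:C\times C\to\mathbb R$ be concave and upper semicontinuous in its first variable, convex and lower semicontinuous in the second, and zero on the diagonal. Iusem and Svaiter proved that the diagonal subdifferential of $f$ is maximal monotone if $X$ is reflexive, or if the cone generated by some translate $C-x^0$, $x^0\in C$, is a closed subspace. We study the remaining domains through the sum $K(C)$ of $X$ and the cone generated by the weak\* closure of $C$ in $X^{**}$. If $C$ lies in a weakly compactly generated subspace and $K(C)$ is not a closed subspace, we construct a continuous $f$ whose diagonal subdifferential is empty at every point. We also weaken the hypothesis of Iusem and Svaiter in an arbitrary Banach space. For convex sets closed in measure in $L^1(\mu)$, with $\mu$ $\sigma$-finite, these results give an exact criterion: maximality holds for every $f$ if and only if $K(C)$ is a closed subspace. An example shows that closedness in measure cannot be omitted.

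**Key words:** Equilibrium problem, maximal monotone operator, diagonal subdifferential, bidual, convergence in measure.

**Mathematics Subject Classification (2020):** 47H05, 49J35, 46B10.

## 1 Introduction

Let $X$ be a real Banach space with closed unit ball $B$, regarded as a subspace of $X^{**}$, and let $C\subset X$ be nonempty, closed and convex. The *diagonal subdifferential operators* of $f:C\times C\to\mathbb R$ are empty outside $C$, and are given at $x\in C$ by

$$R_f(x)=\{u\in X^*: f(x,x)-f(y,x)\ge\langle y-x,u\rangle\ \ \forall y\in C\},$$

$$S_f(x)=\{u\in X^*: f(x,y)-f(x,x)\ge\langle y-x,u\rangle\ \ \forall y\in C\}.$$

We use the following assumptions.

A1) $f(\cdot,y)$ is concave and upper semicontinuous for each $y\in C$.

A2) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.

A3) $f(x,x)=0$ for each $x\in C$.

A4) $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

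We call $f$ *skew* if $f(x,y)=-f(y,x)$. For a skew $f$ we have $R_f=S_f$, and (A2) implies the other three assumptions.

Under (A3), the zeros of $S_f$ are the solutions of the equilibrium problem defined by $f$ and $C$, see [3]. Maximal monotonicity is what allows this problem to be treated by the methods available for monotone inclusions. After the work of Hadjisavvas and Khatibzadeh [7] and Iusem [9] in reflexive spaces, Iusem and Svaiter proved the following result (Theorems 3 and 4 in [10]). We write $\operatorname{cone}D=\bigcup_{\lambda>0}\lambda D$.

**Theorem 1.** *Suppose that $X$ is reflexive, or that $\operatorname{cone}(C-x^0)$ is a closed subspace for some $x^0\in C$.*

*i) Under (A1), (A2) and (A3), $R_f=S_f$ and this operator is maximal monotone.*

*ii) Under (A2), (A3) and (A4), $R_f$ is maximal monotone and its graph contains that of $S_f$.*

Their statement for a monotone $-f$ follows by applying (ii) to $-f(y,x)$. Boţ and Grad [4] obtained related results under the same alternative on $X$ and $C$, including maximality of $S_f$ in (ii) when $f(\cdot,y)$ is upper hemicontinuous. In the nonreflexive case both papers rest on a criterion of Marques Alves and Svaiter [14]. They do not cover such basic constraint sets as

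$$\{x\in L^1(\mathbb R):-1\le x\le1\},\qquad \{x\in L^1(\mathbb R):0\le x\le1\}. \tag{1}$$

We will see that the conclusions of Theorem 1 hold on the first set and fail on the second.

Denote by $\widehat D$ the weak\* closure in $X^{**}$ of $D\subset X$, and put

$$K(C)=X+\operatorname{cone}\widehat C .$$

Either hypothesis of Theorem 1 makes this convex cone a closed subspace of $X^{**}$. Our main results concern the extent to which this property governs maximality.

In Section 3 we prove that it is necessary whenever $C$ lies in a weakly compactly generated (WCG) subspace of $X$, in particular whenever $C$ is separable. If it fails for such a set, there is a continuous skew $f$ satisfying (A1)–(A4) for which the graph of $R_f=S_f$ is empty.

In Section 4 we prove that it is necessary and sufficient for convex sets closed in measure in $L^1(\mu)$, with $\mu$ $\sigma$-finite. For constraints $-\varphi\le x\le\psi$, with $\varphi,\psi$ finite and nonnegative, the criterion says that $\varphi$ and $\psi$ are integrable over the same sets. Sufficiency is derived from an extension of Theorem 1 which is valid in every Banach space, and which we prove first, in Section 2.

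We do not characterize the admissible domains among all closed convex sets. Indeed, our final example shows that in general it is not enough that $K(C)$ be a closed subspace.

Several ingredients come from earlier work. The function $h$ of Section 2 is taken from [10] and [4]. The iteration which turns approximate graph points into exact ones follows [13], see also [15]. The passage from monotone sets to skew saddle functions goes back to Krauss [12]. Triangular systems of vectors and functionals are due to James [11], and their use for building pathological monotone operators goes back to Gossez [6]. See also [2] and Yang's recent counterexamples to the sum conjecture [16], which, like our final example, use infinitely many triangular blocks and a transfer through a surjection.

We use Fenchel duality in the case where one function is finite and continuous. We use the minimax theorem for a separately affine function on a product of convex sets, one of them compact, when the function is continuous in the variable ranging over the compact set.

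## 2 Maximal monotonicity of $R_f$ and $S_f$ without interior points

Our hypothesis on the domain is the following.

Q) There are $x^0\in C$ and a nonempty, symmetric, convex and weak\* compact set $\Omega\subset X^*$ with this property. Let $D=(C-x^0)\cap B$, let $Y$ be the closed span of $D$, and let $p(z)=\sup_{u\in\Omega}\langle z,u\rangle$ for $z\in X^{**}$. Then for every $z\in Y+\operatorname{cone}\widehat D$ there are $\tau\ge0$ and $w\in\widehat D$ such that
$$z+\tau w\in X,\qquad p(z+\tau w)+\tau\le p(z).$$

Throughout, $q:X^{**}\to X^{**}/X$ is the quotient map.

**Proposition 1.**

*i) If $D\subset X$ is convex, $z\in\widehat D$, $x\in X$ and $\|z-x\|<r$, then $z$ is in the weak\* closure of $D\cap(x+rB)$.*

*ii) $K(C)$ is invariant under translations of $C$. If $0\in C$, then $\operatorname{cone}\widehat C=\operatorname{cone}\widehat{C\cap rB}$ for all $r>0$.*

*iii) Let $D\subset X$ be bounded and convex, $S=q(\widehat D)$, and $V\supset S$ a subspace of $X^{**}/X$. If the norm closure of $S$ contains the ball of $V$ of radius $2r$ about $0$, then $S$ contains the ball of radius $r$.*

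*iv) Each hypothesis of Theorem 1 implies (Q).*

*Proof.* i) Let $U$ be a convex weak\* open neighborhood of $z$, so that $z\in\widehat{D\cap U}$. If $D\cap U$ missed $x+rB$, some $u$ of norm one would satisfy $\langle y-x,u\rangle\ge r$ for all $y\in D\cap U$. This would give $\|z-x\|\ge r$.

ii) The first claim is clear. The second follows from (i) and $C\cap nrB\subset n(C\cap rB)$.

iii) Given $v_0\in V$ with $\|v_0\|\le r$, choose successively $z_n\in\widehat D$ so that $v_n=2v_{n-1}-qz_n$ has norm at most $r$. Then $v_0=q(\sum_{n\ge1}2^{-n}z_n)\in S$.

iv) If $X$ is reflexive, take $\tau=0$. In the other case, Baire's theorem gives $r>0$ such that $D\supset Y\cap rB$. Take $p=\|\cdot\|/r$ and, for $z\neq0$, $\tau=\|z\|/r$ and $w=-z/\tau$. Goldstine's theorem gives $w\in\widehat D$. □

**Theorem 2.** *If $X$ is any Banach space and $C$ satisfies (Q), then conclusions (i) and (ii) of Theorem 1 hold.*

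*Proof.* Under (A3) and (A4), the inclusion $S_f(x)\subset R_f(x)$ is immediate. Under (A1)–(A3), take $u\in S_f(x)$, $y\in C$ and $y_t=x+t(y-x)$, $0<t<1$. Then
$$0=f(y_t,y_t)\ge(1-t)t\langle y-x,u\rangle+tf(y,y_t).$$
Dividing by $t$ and letting $t\to0$ gives $u\in R_f(x)$. The same argument for $-f(y,x)$ gives the reverse inclusion. It remains to prove that $R_f$ is maximal monotone. We treat both cases together, assuming $x^0=0$.

*Step 1: a convex representation.* Define
$$h(x,u)=\sup_{y\in C}\{\langle y,u\rangle+f(y,x)\}$$
for $x\in C$, and $h(x,u)=+\infty$ otherwise. This function is convex and norm$\times$weak\* lower semicontinuous. Moreover $h(x,u)\ge\langle x,u\rangle$, with equality exactly when $u\in R_f(x)$.

If a convex function majorizes the duality product and exceeds it by $\gamma,\gamma'$ at $(x,u),(x',u')$, evaluation at the midpoint gives
$$\langle x-x',u-u'\rangle\ge-2\gamma-2\gamma'. \tag{2}$$
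In particular $R_f$ is monotone.

Fix $x\in C$. Let $\phi$ be $-f(\cdot,x)$ in case (i) and $f(x,\cdot)$ in case (ii), extended by $+\infty$. Then $h(x,\cdot)\le\phi^*$ and $\phi^{**}(x)=0$, so $\inf_u\{h(x,u)-\langle x,u\rangle\}=0$. Hence $h$ is proper, and its conjugate $h^*$ on $X^*\times X^{**}$ satisfies $h^*(u,x)\ge\langle x,u\rangle$ for $x\in C$.

If $z\notin\widehat C$, take $n\in X^*$ with $\langle z,n\rangle>\sup_Cn$. Since $h(x,u'+sn)\le h(x,u')+s\sup_Cn$ for $s>0$, we get $h^*(u,z)=+\infty$. Thus
$$h^*(u,z)<+\infty\ \Rightarrow\ z\in\widehat C,\qquad h^*(u,x)\ge\langle x,u\rangle\quad\forall x\in X. \tag{3}$$

The sets $E_N=\{z: h^*(u,z)\le N\text{ for some }\|u\|\le N\}$, $N\in\mathbb N$, are weak\* closed. They cover $C$, because for $y\in C$ we have $h^*(u,y)\le\sup_{x\in C}\{\langle x,u\rangle-f(y,x)\}$, which is finite for some $u$ by (A2). By Baire's theorem, some $E_N$ contains a relative neighborhood in $C$ of a point $y_0$. It therefore contains $a+tD$ for some small $t>0$, where $a=(1-t)y_0\in C$. So for every $w\in\widehat D$ there is $u_w$ with
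$$\|u_w\|\le N,\qquad h^*(u_w,a+tw)\le N. \tag{4}$$

*Step 2: penalization.* Let $F\subset Y$ be a finite dimensional subspace containing $a$. Let $p_F$ be the support function, on $X^{**}$, of $\Omega_F=\Omega\cap F^\perp$. Then $p_F(z)=\min_{v\in F}p(z+v)$. Indeed, norm the span $E$ of $\Omega$ by the gauge of $\Omega$. A norm preserving extension to $E$ of $z|_{E\cap F^\perp}$ differs from $z|_E$ by an element of $F$, which attains the minimum.

Applying (Q) to a minimizer $z+v$, we find that each $z\in\widehat C$ admits $\tau\ge0$ and $w\in\widehat D$ with
$$z+\tau w\in X,\qquad p_F(z+\tau w)+\tau\le p_F(z). \tag{5}$$

For $\lambda>0$ put
$$g(x,u)=\lambda p_F(x)+\min_{n\in\lambda\Omega_F}h(x,u+n).$$
This function is proper and convex, and it is norm lower semicontinuous because $\Omega_F$ is weak\* compact. For a minimizing $n$,
$$g(x,u)-\langle x,u\rangle=[h(x,u+n)-\langle x,u+n\rangle]+[\lambda p_F(x)+\langle x,n\rangle], \tag{6}$$
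and both brackets are nonnegative. Since $p_F$ is continuous, the formula for the conjugate of a sum gives
$$g^*(u,z)=\lambda p_F(z)+\min_{n\in\lambda\Omega_F}h^*(u+n,z). \tag{7}$$
By (3), $g^*(u,x)\ge\langle x,u\rangle$ for $x\in X$.

Let $\Delta(x,u)=\frac12\|x\|^2+\frac12\|u\|^2+\langle x,u\rangle\ge0$ and
$$\Psi_{x_0,u_0}(x,u)=g(x,u)-\langle x,u\rangle+\Delta(x-x_0,u-u_0).$$
We claim that for every $r>0$ there is $\lambda>0$ such that
$$\inf_{X\times X^*}\Psi_{x_0,u_0}=0\qquad\text{whenever }\|x_0\|,\|u_0\|\le r. \tag{8}$$
We have $\Psi_{x_0,u_0}=g+G$, where $G$ is the convex function defined on $X^{**}\times X^*$ by
$$G(z,u)=\tfrac12\|z-x_0\|^2+\tfrac12\|u-u_0\|^2-\langle z,u_0\rangle-\langle x_0,u\rangle+\langle x_0,u_0\rangle .$$
Choose $\lambda$ so that $\lambda t\ge N+G(a+tw,u_w)$ for all $w\in\widehat D$ and all $x_0,u_0$ as in (8). Let $\theta\ge0$ be the infimum in (8). The conjugate of $G|_{X\times X^*}$ at $(-u,-z)$ is $G(z,u)$, so Fenchel duality provides $(z,u)$ with $g^*(u,z)+G(z,u)=-\theta$.

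Let $n$ attain the minimum in (7). By (3), $z\in\widehat C$. Take $\tau,w$ from (5), and set
$$\alpha=\frac{\tau}{t+\tau},\qquad y=(1-\alpha)z+\alpha(a+tw),\qquad u'=(1-\alpha)u+\alpha u_w.$$
Then $y=(1-\alpha)(z+\tau w)+\alpha a\in X$, and $p_F(y)\le(1-\alpha)p_F(z)-\alpha t$. Use $(1-\alpha)n$ in formula (7) for $g^*(u',y)$. By convexity and (4),
$$0\le g^*(u',y)+G(y,u')\le-(1-\alpha)\theta+\alpha\,[N+G(a+tw,u_w)-\lambda t]\le-(1-\alpha)\theta.$$
This proves (8).

*Step 3: exact graph points.* Fix $(\bar x,\bar u)\in X\times X^*$. For $x\in C$ we have $g(x,u)\ge f(0,x)\ge-c(1+\|x\|)$, with $c$ independent of $\lambda$. Hence there is $r\ge\max\{\|\bar x\|,\|\bar u\|\}$, independent of $\lambda$, such that $\Psi_{\bar x,\bar u}(x,u)\le1$ implies $\|x\|,\|u\|\le r-1$. Fix $\lambda$ as in (8).

Let $0<\varepsilon\le1/3$. Starting from $(x_0,u_0)=(\bar x,\bar u)$, choose $(x_k,u_k)$ with $\Psi_{x_{k-1},u_{k-1}}(x_k,u_k)\le4^{-k}\varepsilon^2$. Applying (2) to $g$ gives, for $k\ge1$,
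$$\|x_{k+1}-x_k\|^2+\|u_{k+1}-u_k\|^2\le5\cdot4^{-k}\varepsilon^2 .$$
Thus $\|x_k-x_1\|,\|u_k-u_1\|\le3\varepsilon\le1$ for $k\ge1$, and (8) remains applicable at every stage. The sequence converges to a point where (6) vanishes.

Now $\Delta(x_1-\bar x,u_1-\bar u)\le\varepsilon^2$, and $\Delta$ is Lipschitz on bounded sets. Letting $\varepsilon\to0$, we obtain sequences $x^j\in C$, $u^j\in X^*$, $n^j\in F^\perp$ with
$$u^j+n^j\in R_f(x^j),\qquad\langle x^j,n^j\rangle\le0,\qquad\Delta(x^j-\bar x,u^j-\bar u)\to0. \tag{9}$$
In particular the graph of $R_f$ is nonempty.

*Step 4: maximality.* Let $(\bar x,\bar u)$ be monotonically related to this graph. Since $R_f(x)+Y^\perp=R_f(x)$, we have $\bar x\in Y$. Given $y\in C$, use (9) with $F=\operatorname{span}\{a,\bar x,y\}$. Then
$$0\le\langle x^j-\bar x,u^j+n^j-\bar u\rangle\le\langle x^j-\bar x,u^j-\bar u\rangle,$$
so (9) forces $(x^j,u^j)\to(\bar x,\bar u)$ in norm, and $\bar x\in C$. Also
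$$f(y,x^j)\le\langle x^j-y,u^j+n^j\rangle\le\langle x^j-y,u^j\rangle.$$
By (A2), $f(y,\bar x)\le\langle\bar x-y,\bar u\rangle$. As $y$ was arbitrary, $\bar u\in R_f(\bar x)$. □

## 3 Emptiness of $R_f$ and $S_f$ when $K(C)$ is not a closed subspace

A Banach space is WCG if it is the closed span of a weakly compact set. Examples are the separable spaces, the reflexive spaces, and $L^1(\mu)$ for $\sigma$-finite $\mu$. The dual ball of a WCG space is an Eberlein compactum in the weak\* topology [1]. Consequently, every point in the weak\* closure of a bounded subset of the dual is the weak\* limit of a sequence from that subset.

We need four lemmas. The first one builds a skew bifunction from affine minorants.

**Lemma 1.** *Let $\mathcal A$ be a nonempty set of pairs $(y,\ell)$, where $y\in X$ and $\ell:X\to\mathbb R$ is affine and $L$-Lipschitz. Suppose that*
$$\ell(y')+\ell'(y)\le0\qquad\forall(y,\ell),(y',\ell')\in\mathcal A. \tag{10}$$
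*Then there is a skew $f:X\times X\to\mathbb R$, $L$-Lipschitz in each variable and convex in the second, such that $f(y,\cdot)\ge\ell$ for all $(y,\ell)\in\mathcal A$.*

*Proof.* The left side of (10) is affine in each pair, so we may replace $\mathcal A$ by its convex hull. Put
$$H(v,x)=\sup_{(y,\ell)\in\mathcal A}\{\ell(x)-L\|v-y\|\}.$$
Since
$$\ell(x)-L\|v-y\|+\ell'(v)-L\|x-y'\|\le\ell(y')+\ell'(y)\le0,$$
$H$ is finite and $H(v,x)+H(x,v)\le0$. It is $L$-Lipschitz in each variable and convex in $x$, and it is concave in $v$ because $\mathcal A$ is convex. Take $f(v,x)=\frac12[H(v,x)-H(x,v)]\ge H(v,x)$. □

The second lemma expresses the hypothesis on $K(C)$ in terms of sequences.

**Lemma 2.** *Let $D\subset B$ be a closed convex set which contains $0$ and lies in a WCG subspace $Y$. Suppose that $K(D)$ is not a closed subspace. Then for each $\eta>0$ there are $d\in(0,2]$ and $s>0$ with $d(s+s^2)\le\eta$, points $x_k\in D$ and functionals $u_k\in X^*$ such that, for all $k,l$ and all $x\in D$,*

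*a) $\|x_k-x_l\|\le d$;*

*b) $\langle x,u_k\rangle\ge-s$, and $\langle x,u_k\rangle\to0$ as $k\to\infty$;*

*c) $1\le\langle x_k,u_k\rangle\le3$ and $\langle x_k-x_l,u_k-u_l\rangle\le0$.*

*Proof.* Let $S=q(\widehat D)$, let $\Sigma$ be its norm closure, and let $\eta'=\eta/144$. We claim that there are $v\in S$ and $\sigma>0$ with
$$(\sigma+\sigma^2)\|v\|<\eta',\qquad-\sigma v\notin\Sigma. \tag{11}$$
Suppose not. Then $-\sigma_0\Sigma\subset\Sigma$ for some small $\sigma_0>0$, so $V=\operatorname{cone}\Sigma$ is a subspace. There is also $r>0$ such that every $v\in S$ with $\|v\|<r$ satisfies $-(2/\sigma_0)v\in\Sigma$, and hence $2v\in\Sigma$. By density this holds for all $v\in\Sigma$ with $\|v\|<r$. Repeated doubling shows that $\Sigma$ contains every $v\in V$ with $\|v\|<r$. So $V$ is closed, and $\operatorname{cone}S=V$ by Proposition 1(iii). Then $K(D)=q^{-1}(V)$ is a closed subspace, a contradiction.

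Take $v,\sigma$ as in (11) and $z\in\widehat D$ with $qz=v$. Set $s=6\sigma$ and $d=\min\{2,4\|v\|\}$, so that $d(s+s^2)\le\eta$. Separating $-\sigma v$ from $\Sigma\ni0$ and normalizing, we get $\zeta\in X^{***}$ with
$$\zeta|_X=0,\qquad\zeta(z)=6,\qquad\zeta\ge-s\ \text{ on }\widehat D.$$
By the bipolar theorem, $\zeta$ lies in the weak\* closure in $X^{***}$ of $\{u\in X^*:u\ge-s\text{ on }D\}$. By Proposition 1(i), it lies in the closure of a bounded subset $P$ of this set, and we may require $|\langle z,u\rangle-6|<\frac12$ on $P$. Since $\zeta|_Y=0$ and $Y$ is WCG, some sequence in $P$ tends to $0$ pointwise on $Y$.

Proposition 1(i) also gives a convex $D'\subset D$ of diameter at most $d$ with $z\in\widehat{D'}$. Starting with any $y_0\in D'$, choose alternately terms $u_k$ of a subsequence of the above sequence and points $y_k\in D'$ so that
$$|\langle y_j,u_k\rangle|<\tfrac12\quad(j<k),\qquad|\langle y_k,u_l\rangle-6|<\tfrac12\quad(l\le k).$$
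Let $x_k=(2y_{k-1}+y_k)/3$. Then $\langle x_k,u_l\rangle$ is within $\frac12$ of $6$, $2$ or $0$, according as $l<k$, $l=k$ or $l>k$. This gives (c), while (a) and (b) hold by construction. □

The third lemma assigns to each functional an approximate penalized maximizer on $D$. Its purpose is to keep this assignment almost monotone when the functionals are perturbed by multiples of the $u_k$. For a summable sequence $\alpha$ write $(T\alpha)_j=\sum_{i\ge j}\alpha_i$. This tail operator satisfies
$$\sum_j\alpha_j(T\alpha)_j=\tfrac12\Big(\sum_j\alpha_j\Big)^2+\tfrac12\sum_j\alpha_j^2\ge0. \tag{12}$$

**Lemma 3.** *Let $D\subset B$ be nonempty and convex, and let $M_1\ge M_2\ge\cdots$ be convex functions from $D$ to $[0,s]$ tending pointwise to $0$. Given $m,r,\theta>0$ and $b\in X^*$, there are $w\in D$ and a finitely supported sequence $\alpha\ge0$ with $\sum_j\alpha_j\le s$ such that, with $c_j=r+(T\alpha)_j$,*
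$$M_j(w)\le c_j+\theta\quad\forall j,\qquad\langle x-w,b\rangle\le m\sum_j\alpha_j\,(M_j(x)-c_j)+\theta\quad\forall x\in D.$$

*Proof.* Let $Q_n\subset\mathbb R^n\times\mathbb R$ be the closure of
$$\{(\xi,\langle x,b\rangle):x\in D,\ M_j(x)\le\xi_j\le s\text{ for }j\le n\}.$$
It is compact and convex. For $j\le n$ define
$$c_j(\xi)=\max\{r,\xi_j,\dots,\xi_n\},\qquad\alpha_j(\xi)=c_j(\xi)-c_{j+1}(\xi),$$
where $c_{n+1}(\xi)=r$, and put $\alpha_j(\xi)=0$ for $j>n$. On $Q_n$ we have $\alpha(\xi)\ge0$, $\sum_j\alpha_j(\xi)\le s$ and $\xi_j\le c_j(\xi)=r+(T\alpha(\xi))_j$. Moreover,
$$\alpha_j(\xi)>0\ \Rightarrow\ \xi_j=c_j(\xi)>r. \tag{13}$$

A variational inequality for a continuous map on a compact convex subset of a Euclidean space has a solution [8]. Hence there is $(\xi^n,t^n)\in Q_n$ which maximizes $t-m\sum_j\alpha^n_j\xi_j$ over $(\xi,t)\in Q_n$, where $\alpha^n=\alpha(\xi^n)$. The maximum is
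$$v_n=\sup_{x\in D}\Big\{\langle x,b\rangle-m\sum_j\alpha_j^nM_j(x)\Big\}.$$

We claim that $\inf_n\alpha^n_n=0$. Suppose that $\alpha_n^n\ge\omega>0$ for all $n$. Pass to a subsequence along which $\alpha^n\to\beta$ coordinatewise, and define $v$ like $v_n$, with $\beta$ in place of $\alpha^n$. Since $M_j(x)\to0$, we have $\sum_j\alpha^n_jM_j(x)\to\sum_j\beta_jM_j(x)$ for each $x$. Thus $\liminf v_n\ge v$.

On the other hand, for $J<n$, (13) and the definition of $Q_n$ give
$$v_n\le t^n-m\sum_{j\le J}\alpha^n_j\xi^n_j-m\omega r,\qquad t^n-m\sum_{j\le J}\beta_j\xi_j^n\le v+ms\sum_{j>J}\beta_j.$$
Letting $n\to\infty$ and then $J\to\infty$ yields $\limsup v_n\le v-m\omega r$, a contradiction.

Fix $n$ with $\alpha_n^n\le\theta/2$ and put $\alpha=\alpha^n$. Choose $w\in D$ with $\langle w,b\rangle\ge t^n-\theta$ and $M_j(w)\le\xi^n_j+\theta/2$ for $j\le n$. For $j>n$ we have $M_j(w)\le M_n(w)\le r+\theta$, so the first assertion holds for all $j$. The second follows from $v_n=t^n-m\sum_j\alpha_jc_j$, which is a consequence of (13). □

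We can now exclude all subgradients in a given ball by means of an arbitrarily small bifunction.

**Lemma 4.** *Let $D$ be a bounded closed convex set which contains $0$ and lies in a WCG subspace, and suppose that $K(D)$ is not a closed subspace. Given $N,\kappa>0$, there are $\delta>0$ and a Lipschitz skew $f:X\times X\to\mathbb R$, convex in its second variable, such that $|f|\le\kappa$ on $D\times D$ and the following holds. For all $x\in D$ and $b\in X^*$ with $\|b\|\le N$ there is $y\in D$ with*
$$f(x,y)\le\langle y-x,b\rangle-\delta.$$

*Proof.* By scaling we may assume that $D\subset B$ and $N=1$, and we may take $\kappa\le1$. Put $\rho=\kappa/28$, apply Lemma 2 with $\eta=\rho^2/24$, and set
$$\varepsilon=4d,\qquad r=\frac\rho{12},\qquad m=\frac\varepsilon r,\qquad\theta=\frac{\varepsilon r}{1+m(s+r)}.$$
By (b), the functions $M_j(x)=\sup_{i\ge j}\{-\langle x,u_i\rangle\}$ satisfy the hypotheses of Lemma 3. For each $b$ with $\|b\|\le1$, fix $w$ and $\alpha$ as in that lemma.

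Call $(b,k)$ *admissible* if $k$ lies beyond the support of $\alpha$, $M_k(w)\le\theta$ and $\langle w,u_k\rangle\le r$. For each $b$ this holds for all large $k$. To an admissible pair we attach
$$y=(1-\rho)w+\rho x_k\in D,\qquad v=b-\varepsilon u_k,\qquad\ell(x)=\langle x-y,v\rangle-\frac{\varepsilon\rho}2,$$
and the sequence $\nu=\alpha+re_k$, where $e_k$ is the $k$-th unit vector.

We have $(T\nu)_j=c_j$ for $j\le k$, $(T\nu)_j=0$ for $j>k$, and $c_k=r$. Also $-\varepsilon\langle x-w,u_k\rangle\le\varepsilon M_k(x)+\varepsilon r$ on $D$. So Lemma 3 gives
$$M_j(w)\le(T\nu)_j+\theta\qquad\forall j, \tag{14}$$
$$\langle x-w,v\rangle\le m\sum_j\nu_j\,[M_j(x)-(T\nu)_j]+2\varepsilon r+\theta\qquad\forall x\in D. \tag{15}$$

Let primes refer to a second admissible pair. Taking $x=w'$ in (15) and using (14) for $w'$, we get
$$\langle w'-w,v\rangle\le m\sum_j\nu_j\,(T(\nu'-\nu))_j+3\varepsilon r.$$
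Adding the symmetric inequality and using (12),
$$\langle w-w',v-v'\rangle\ge-6\varepsilon r=-\varepsilon\rho/2.$$
By (a) and (c), $\langle x_k-x_{k'},v-v'\rangle\ge-2d=-\varepsilon/2$. Therefore $\langle y-y',v-v'\rangle\ge-\varepsilon\rho$, which means that the pairs $(y,\ell)$ satisfy (10). The functions $\ell$ have a common Lipschitz constant, since the $u_k$ were chosen from the bounded set $P$.

Next we bound $\ell$ on $D$. For $x\in D$, (15) gives $\langle x-w,v\rangle\le ms^2+\varepsilon s+\varepsilon\rho/4$, while (b) and (c) give $\langle x-x_k,v\rangle\le2+\varepsilon s+3\varepsilon$. Since $\varepsilon\le8$,
$$\ell(x)\le ms^2+2\varepsilon s+26\rho\le\frac{48\,d(s+s^2)}\rho+26\rho\le\kappa .$$
Hence (10) persists when we adjoin the pairs formed by a point of $D$ and the constant function $-\kappa$. Let $f$ be given by Lemma 1 for the enlarged family. Then $f\ge-\kappa$ on $D\times D$, and skewness gives $|f|\le\kappa$ there.

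Finally, fix $x\in D$ and $b$ with $\|b\|\le1$. For admissible $(b,k)$,
$$f(x,y)\le-\ell(x)=\langle y-x,b\rangle-\varepsilon\rho\langle x_k,u_k\rangle+\frac{\varepsilon\rho}2+\varepsilon\langle x-(1-\rho)w,u_k\rangle.$$
The last term tends to $0$ as $k\to\infty$, and $\langle x_k,u_k\rangle\ge1$. So $\delta=\varepsilon\rho/4$ works. □

**Theorem 3.** *Suppose that $C$ lies in a WCG subspace of $X$ and that $K(C)$ is not a closed subspace of $X^{**}$. Then there is a skew $f:C\times C\to\mathbb R$, uniformly continuous on bounded sets and satisfying (A1)–(A4), such that $R_f(x)=S_f(x)=\emptyset$ for every $x\in X$.*

*Proof.* Assume $0\in C$ and let $D_n=C\cap nB$, so that $K(D_n)=K(C)$. Choose $f_n,\delta_n$ successively by Lemma 4, applied to $D_n$ with
$$N_n=n+\sum_{j<n}L_j,\qquad\kappa_n=2^{-n}\min\{1,\delta_1,\dots,\delta_{n-1}\},$$
where $L_j$ is a Lipschitz constant of $f_j$ in each variable. The series $f=\sum_nf_n$ converges uniformly on bounded subsets of $C\times C$. So $f$ is skew, uniformly continuous on bounded sets, and convex in its second variable.

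Suppose that $u\in S_f(x)$, and take $n\ge\max\{1,\|x\|,\|u\|\}$. We have $|f_j(x,y)|\le L_j\|y-x\|$ and $\sum_{j>n}\kappa_j\le\delta_n/2$. Therefore
$$f_n(x,y)\ge-N_n\|y-x\|-\delta_n/2\qquad\forall y\in D_n.$$
By the sandwich theorem, there is $b$ with $\|b\|\le N_n$ such that $f_n(x,y)\ge\langle y-x,b\rangle-\delta_n/2$ for all $y\in D_n$. This contradicts the choice of $f_n$. □

## 4 Maximal monotonicity of $R_f$ and $S_f$ on subsets of $L^1$

Let $X=L^1(\mu)$ with $\mu$ $\sigma$-finite. We say that $C\subset X$ is *closed in measure* if it contains the limit of each of its norm bounded, almost everywhere convergent sequences. Such a set is norm closed. A change of density is an isometry which preserves this property, so in the proofs we may assume that $\mu$ is a probability measure.

By the Yosida–Hewitt theorem [17], each $z\in X^{**}$ has a unique decomposition $z=x+w$ with $x\in X$ and $w$ *singular*. This means that $w$ is carried by sets $A$ of arbitrarily small measure, in the sense that $\langle w,u\rangle=\langle w,u1_A\rangle$ for all $u\in L^\infty$. The decomposition is linear, $\|z\|=\|x\|+\|w\|$, and $\|qz\|=\|w\|$.

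We also need an observation of Bukhvalov and Lozanovskii [5]. If $D$ is bounded, convex and closed in measure, then
$$x+w\in\widehat D,\ \ x\in X,\ \ w\text{ singular}\quad\Rightarrow\quad x\in D. \tag{16}$$
Indeed, if $A$ carries $w$, then $x1_{A^c}$ lies in the weak, hence the norm, closure of $D1_{A^c}$. So $x$ is a limit in measure of elements of $D$.

**Theorem 4.** *Let $\mu$ be $\sigma$-finite, and let $C\subset L^1(\mu)$ be nonempty, convex and closed in measure. The following are equivalent.*

*i) $K(C)$ is a closed subspace of $L^1(\mu)^{**}$.*

*ii) $C$ satisfies (Q).*

*iii) Both conclusions of Theorem 1 hold for all bifunctions on $C\times C$.*

*iv) The graph of $S_f$ is nonempty for every continuous skew $f:C\times C\to\mathbb R$ satisfying (A2).*

*Proof.* Theorem 2 gives (ii)$\Rightarrow$(iii), the implication (iii)$\Rightarrow$(iv) is clear, and Theorem 3 gives (iv)$\Rightarrow$(i). Assume (i). We may suppose that $0\in C$. The set $D=C\cap B$ is closed in measure by Fatou's lemma.

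The cone generated by $q(\widehat D)$ is the Banach space $q(K(C))$. By Baire's theorem and Proposition 1(iii), $q(\widehat D)$ contains a ball of this space of some radius $r>0$ about $0$. In view of (16), for every singular $w\in K(C)$ of norm one,
$$c-rw\in\widehat D\quad\text{for some }c\in D. \tag{17}$$

Let $\Omega_\eta=\{u\in L^\infty:\|u\|_\infty\le1,\ \|u\|_1\le\eta\}$, a symmetric, convex and weak\* compact set. We claim that there is $\eta\in(0,r/2]$ such that
$$u\in\Omega_\eta,\quad\inf_{x\in D}\langle x,u\rangle\ge-\eta\qquad\Rightarrow\qquad\sup_{x\in D}\langle x,u\rangle\le r/2. \tag{18}$$
Suppose not. Take counterexamples for a sequence $\eta_n\to0$, and replace the $n$-th one by zero wherever its modulus is at most $\sqrt{\eta_n}$. If $\eta_n$ decreases fast enough, we obtain $x_n\in D$ and functions $u_n$, supported in sets $A_n$, with
$$\|u_n\|_\infty\le1,\qquad\mu(A_n)\le2^{-n},\qquad\inf_{x\in D}\langle x,u_n\rangle>-2^{-n},\qquad\langle x_n,u_n\rangle>r/4.$$

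We now make the supports disjoint. Put $E_k=\bigcup_{j\ge k}A_j$. For fixed $n$, let $U_n$ be the convex set of those $u\in L^\infty$ which vanish on some $E_k$ and satisfy $|u|\le|u_n|$ and $\langle x_n,u\rangle>r/4$.

Given $z=x+w\in\widehat D$, consider $u=u_n1_{(A\cup E_k)^c}$, where $A$ carries $w$. As $k\to\infty$ and $\mu(A)\to0$, these functions eventually belong to $U_n$, and $\langle z,u\rangle=\langle x,u\rangle\to\langle x,u_n\rangle$. This limit exceeds $-2^{-n}$ by (16). Since $\widehat D$ is weak\* compact, the minimax theorem gives a single $u_n'\in U_n$ with $\langle z,u'_n\rangle\ge-2^{-n}$ for all $z\in\widehat D$.

Each $u_n'$ is supported in $A_n$ and vanishes on all but finitely many $A_j$. So there is an infinite set $I$ of indices for which the $u_n'$ have disjoint supports. The functions $t_m=\sum_{n\in I,\,n\ge m}u_n'$ are bounded by $1$ and supported in $E_m$, hence weak\* null. By dominated convergence,
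$$\langle x,t_m\rangle\ge-2^{1-m}\quad(x\in D),\qquad\langle x_n,t_m\rangle\ge r/4-2^{1-m}\quad(n\in I,\ n\ge m).$$
It follows that $\liminf_m\langle z,t_m\rangle\ge0$ for all $z\in K(C)$. For a weak\* cluster point $z\in\widehat D$ of $(x_n)_{n\in I}$ this lower limit is at least $r/4$, so $-z\notin K(C)$. This contradicts (i) and proves (18).

Let $p$ be the support function of $\Omega_\eta$ on $X^{**}$. For $x\in X$ and singular $w$,
$$p(x+w)\ge p(x)+\|w\|. \tag{19}$$
To see this, take $u\in\Omega_\eta$, $0<\alpha<1$ and $\|u'\|_\infty\le1$. If $A$ carries $w$ and has small measure, then $\alpha u1_{A^c}+u'1_A\in\Omega_\eta$. The value of $x+w$ at this function tends to $\alpha\langle x,u\rangle+\langle w,u'\rangle$ as $\mu(A)\to0$.

We verify (Q) for every $z=x+w\in K(C)$. If $w=0$, take $\tau=0$. Otherwise let $w_0=w/\|w\|$ and
$$\Gamma=\{(v,\beta)\in X\times\mathbb R:v-\beta w_0\in\widehat D\}.$$
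This convex set contains $D\times\{0\}$ and, by (17), a point $(c,r)$ with $c\in D$. For each $u\in\Omega_\eta$ we have
$$\inf_{(v,\beta)\in\Gamma}\{\langle v,u\rangle-\beta\}\le-\eta.$$
Indeed, either a point of $D\times\{0\}$ shows this, or (18) applies and $(c,r)$ does.

By the minimax theorem there is $(v,\beta)\in\Gamma$ with $p(v)\le\beta-\eta/2$. In particular $\beta>0$. With $\tau=\|w\|/\beta$ we get $z+\tau(v-\beta w_0)=x+\tau v\in X$, and (19) gives
$$p(x+\tau v)\le p(x)+\|w\|-\tau\eta/2\le p(z)-\tau\eta/2.$$
So (Q) holds with $\Omega=(2/\eta)\Omega_\eta$. □

For pointwise bounds the criterion becomes explicit.

**Corollary 1.** *Let $\mu$ be $\sigma$-finite, let $\varphi,\psi$ be measurable functions with values in $[0,\infty)$, and let $C=\{x\in L^1(\mu):-\varphi\le x\le\psi\}$. The statements of Theorem 4 hold if and only if, for every measurable set $A$,*
$$\int_A\varphi\,d\mu<\infty\iff\int_A\psi\,d\mu<\infty. \tag{20}$$

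*Proof.* The set $C$ is closed in measure. Write $z(A)=\langle z,1_A\rangle$. Let $z=x+w\in\widehat C$, and suppose that $\varphi$ is integrable over $A$. Then $w(A')\ge-\int_{A'}(\varphi+x)\,d\mu$ for all $A'\subset A$. Intersecting $A$ with small sets carrying $w$, we obtain $w(A)\ge0$. Likewise $w(A)\le0$ if $\psi$ is integrable over $A$.

Assume (20). Let $V$ be the closed subspace of those singular $w$ which vanish on every set over which $\varphi$ and $\psi$ are integrable. We have just shown that $K(C)\subset X+V$.

Conversely, take $w\in V$ and a finite measurable partition $(A_i)$. If $w(A_i)\ne0$, both $\varphi$ and $\psi$ have infinite integral over $A_i$. So there is $x\in C$, of constant sign on each $A_i$, with $\int_{A_i}x\,d\mu=w(A_i)$ for all $i$. These functions have norm at most $\|w\|$, and converge weak\* to $w$ as the partition is refined. Hence $K(C)=X+V$, a closed subspace.

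If (20) fails, we may assume that $\int_A\varphi\,d\mu<\infty=\int_A\psi\,d\mu$. Choose disjoint sets $A_n\subset A$ with $1\le\int_{A_n}\psi\,d\mu<\infty$. The normalized functions $\psi1_{A_n}/\int_{A_n}\psi\,d\mu$ belong to $C$. Let $z=x+w$ be a weak\* cluster point of this sequence.

For $E_m=\bigcup_{n\ge m}A_n$ we have $z(E_m)=1$, so $w(E_m)>0$ for large $m$. By the first paragraph, the singular part of every element of $K(C)$ is nonnegative on $E_m$. Thus $-z\notin K(C)$. □

This settles the two sets in (1). The first one satisfies (Q) but neither hypothesis of Theorem 1, since it spans the nonclosed subspace $L^1\cap L^\infty$. So Theorem 2 is a proper extension of Theorem 1.

Theorem 3 also applies to the positive cone and to the set of probability densities of any infinite dimensional $L^1(\mu)$ with $\mu$ $\sigma$-finite. In both cases the singular parts of the elements of $\widehat C$ are positive and not all zero. In particular, $\operatorname{cone}(C-x^0)$ cannot be replaced by $\operatorname{cone}(C-C)$ in Theorem 1.

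We end by showing that the necessary condition of Theorem 3 is not sufficient for general closed convex sets.

**Example.** Let $X=c_0\times c_0(\mathbb N^2)$ with the maximum norm, and let $r_j(n)=(-1)^{\lfloor n/2^{j-1}\rfloor}$. Define $U:\ell^1(\mathbb N^2)\to X$ on the unit vectors by
$$Ue_{jk}=\big(r_j1_{[j,j+k]},\,1_{\{j\}\times[1,k]}\big),$$
and let $C$ be the image of the closed unit ball. If $x^j$ denotes the $j$-th row of $x$, then the $j$-th row of the second component of $Ux$ is $Tx^j$. So $U$ is injective, and $\|x^j\|_1$ is a lower semicontinuous function of $Ux$.

For each $j$, $Ue_{jk}$ has a weak\* limit $z_j\in X^{**}$ as $k\to\infty$. For each $u\in X^*$,
$$\beta_j(u):=\sup_k|\langle Ue_{jk},u\rangle|\to0\qquad(j\to\infty). \tag{21}$$
Thus $u\mapsto(\langle Ue_{jk},u\rangle)$ maps $X^*$ into a $c_0$-sum of spaces of convergent sequences. Its adjoint maps the unit ball onto the weak\* compact set
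$$\Big\{Ux+\sum_jt_jz_j:\|x\|_1+\|t\|_1\le1\Big\},$$
in which $C$ is weak\* dense. This set is therefore $\widehat C$. Every finite pattern of signs is taken infinitely often by the $r_j$, so $\|q(\sum_jt_jz_j)\|=\|t\|_1$. Hence $C=\widehat C\cap X$ is closed, and $K(C)$ is a closed subspace.

Let $\rho_j=4^{-j}$. For each $j$, the points $\rho_j1_{[1,k]}\in c_0$ and the functions $\xi\mapsto\frac12(\rho_j-\xi_k-\xi_{k+1})$, $k\ge1$, form pairs satisfying (10). Let $f_j$ be given by Lemma 1 with $L=1$, and define on $C\times C$
$$f(Ux,Uy)=\sum_j\Big[f_j(Tx^j,Ty^j)+2(\|y^j\|_1-\rho_j)^+-2(\|x^j\|_1-\rho_j)^+\Big].$$
The series converges absolutely and $f$ is skew. Its $j$-th term is convex and lower semicontinuous in $Uy$, and is bounded below by $-3\|x^j\|_1-\rho_j$. So $f$ satisfies (A1)–(A4).

Let $u\in S_f(Ux)$, and suppose that $\|x\|_1<1$. Obtain $y$ from $x$ by replacing its $j$-th row by $\rho_je_k$. For large $j$ we have $Uy\in C$, and
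$$\limsup_{k\to\infty}f(Ux,Uy)\le-\frac{\rho_j}2-2(\|x^j\|_1-\rho_j)^+\le-\frac{\rho_j+\|x^j\|_1}4.$$
But $f(Ux,Uy)\ge\langle Uy-Ux,u\rangle\ge-\beta_j(u)(\rho_j+\|x^j\|_1)$. So $\beta_j(u)\ge1/4$ for all large $j$, contrary to (21).

Hence $\|x\|_1=1$ at every point $(Ux,u)$ of the graph, and
$$\langle Ux,u\rangle\ge-f(Ux,0)\ge\sum_j(\|x^j\|_1-2\rho_j)=\tfrac13.$$
So $(0,0)$ is monotonically related to the graph of $S_f$ without belonging to it.

The example transfers to $\ell^1$. Let $\pi:\ell^1\to X$ be a bounded linear surjection. By separation, the weak\* closure of $\pi^{-1}(C)$ is $(\pi^{**})^{-1}(\widehat C)$. So $K(\pi^{-1}(C))=(\pi^{**})^{-1}(K(C))$ is a closed subspace. The diagonal subgradients of $f(\pi\,\cdot,\pi\,\cdot)$ at $x$ are the functionals $\pi^*u$ with $u\in S_f(\pi x)$, and maximality again fails at $(0,0)$. Thus Theorem 4 does not extend to all norm closed convex sets.

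Two questions remain open here: whether the WCG hypothesis can be removed from Theorem 3, and which geometric condition characterizes the conclusions of Theorem 1 for an arbitrary closed convex set.
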